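\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\g}{\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\FB}{\mathrm{FB}}
\newcommand{\SB}{\mathrm{SB}}
\newcommand{\GFT}{\mathrm{GFT}}
\newcommand{\Rent}{\mathrm{Rent}}
\newcommand{\Loss}{\mathrm{Loss}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}
\title{Nearly Efficient Repeated Trade with a Patient Broker}
\author{Claude}
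\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study repeated trade among $k$ traders who hold fixed, independent private valuations, may leave before any round, and are served by a broker who must break even. When everybody discounts equally, the Myerson--Satterthwaite impossibility applies, and already two traders may lose half of the gains from trade. We show that this loss vanishes exponentially fast, \emph{uniformly over all priors}, as the broker becomes more patient. Fix the traders' discount factor, and let their interest rate be $m$ times that of the broker. First, for arbitrary multidimensional valuations over $N$ outcomes, a mechanism that repeats one outcome and changes its prices only once loses at most a $\mathrm{poly}(k,m,\log N)\,(1-1/k)^m$ fraction of the first-best gains. Second, for some priors every mechanism loses an $\Omega((1-1/k)^{2m})$ fraction, so the exponent is correct up to a factor of two. Third, in bilateral trade and in matching markets of any size, the worst-case loss is $\Theta(4^{-m})$, and this rate is attained by an explicit grid of prices.
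\end{abstract}

\section{Introduction}

An ad exchange brings together the same publishers and advertisers many times. Each of them knows privately what an impression is worth to him, none can be forced to trade, and the exchange has to cover its payouts. Under these constraints some profitable trades are necessarily lost~\cite{MS83}. The size of the loss was recently determined: the best static mechanism always obtains one half of the first-best gains in bilateral trade, and no larger fraction can be guaranteed~\cite{LQRW26}. The same constant holds in matching markets~\cite{BLWZ26,LQW26} and in multidimensional markets~\cite{BCWWX26}.

Repetition does not help when valuations are fixed and all parties discount equally, because a dynamic mechanism can then be averaged into a static one~\cite{BB84}. Vanunts and Drutsa~\cite{VD18} showed that, for the \emph{revenue} of a seller who faces one buyer, this conclusion depends on the equality of the discounts. We ask whether the impossibility of \emph{efficient trade} depends on it too. In our scenario, $k$ traders with fixed private valuations meet a broker whose interest rate is $m$ times lower than theirs. A trader sees the outcome and the price of each round in advance and can leave instead of accepting them. In particular, the broker cannot profit by lending money, since no trader would stay to repay it.

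What the broker can do is pay the information rents early, when they are cheap for her, by offering favorable introductory prices. The obstacle is a trader who imitates another type, enjoys the introductory prices, and leaves. For a fixed finite prior, this can be prevented by making the incentives strict and letting $m$ tend to infinity. But the $m$ required by that argument depends on the prior, and it grows without bound as the valuations spread over more scales. The question is whether one level of patience suffices for \emph{all} priors.

Our main result is that it does, in every quasilinear environment with finitely many outcomes and independent private valuations. A mechanism with two price levels loses at most a fraction $(1-1/k)^m$ of the first-best gains, up to a factor polynomial in $k$, $m$, and the logarithm of the number of outcomes (Theorem~\ref{th_main}). The valuations may be multidimensional, their coordinates may be arbitrarily correlated, and no regularity or boundedness is assumed. The proof reads the dual of the design problem as a family of Markov chains and couples the chains of different traders.

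Next, we show that no mechanism is much better: for some priors the loss is at least $(1-1/k)^{2m}/250$ (Theorem~\ref{th_lower}). Thus the patience ratio needed for near efficiency is linear in the number of traders, up to logarithmic factors. Finally, we consider buyers and sellers with one-dimensional types. Here the dependence on the number of traders disappears, and the worst-case loss is $\Theta(4^{-m})$ (Theorem~\ref{th_match}).

The main conclusion is that the constant-factor cost of private information is a feature of equal discounting. No finite difference in patience removes the cost for all priors, but a difference logarithmic in $1/\delta$ reduces it to $\delta$.

\section{Preliminaries, problem statement and related work}

\subsection{Setup of repeated trade}

There are $k\ge2$ traders, $N$ outcomes $o\in\{1,\dots,N\}$, and the null outcome $0$ (no trade). Trader $i$ has a \emph{fixed private valuation} $v_i\in\R^N$. He gains $v_i(o)$ in each round in which $o$ is implemented, and $v_i(0):=0$. Negative entries are costs. The valuations are realizations of independent random vectors $V_i$ with known distributions and finite means; sets of types of probability zero are ignored. The model includes bilateral trade, combinatorial exchanges, and public projects. A publicly known cost of an outcome can be absorbed into the valuations.

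The traders have the discount factor $\g\in(0,1)$, and the broker has the factor $\g^{1/m}$. We call $m\ge1$ the \emph{patience ratio}. The normalized weights of round $t\in\mathbb N$ for a trader and for the broker are, respectively,
\[
\beta_t:=(1-\g)\g^{t-1}\qquad\text{and}\qquad\sigma_t:=(1-\g^{1/m})\g^{(t-1)/m}.
\]
The broker commits to a \emph{mechanism}. It maps reported valuations to a random sequence of outcomes $o_t$ and signed payments $p_{i,t}$ with $\E\sum_t\sigma_t|p_{i,t}|<\infty$. Before round $t$, trader $i$ sees $o_t$ and $p_{i,t}$ and may leave. If he leaves, he gains and pays nothing from that round on. His surplus is the sum of $\beta_t(v_i(o_t)-p_{i,t})$ over the rounds in which he stays.

\begin{definition}
A mechanism is \emph{truthful} if reporting the true valuation and never leaving is a Bayes--Nash equilibrium. It is \emph{admissible} if it is truthful and the broker breaks even: $\E\sum_t\sigma_t\sum_ip_{i,t}\ge0$.
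\end{definition}

\subsection{Notation and auxiliary definitions}

Let $B_t:=\sum_{s\ge t}\beta_s=\g^{t-1}$. The ratio $\sigma_t/\beta_t$ is non-decreasing, so the numbers $\kappa_1:=\sigma_1/\beta_1$ and $\kappa_t:=\sigma_t/\beta_t-\sigma_{t-1}/\beta_{t-1}$, $t\ge2$, are non-negative. Whenever $\sum_t\sigma_t|a_t|<\infty$,
\begin{equation}\label{eq_abel}
\sum_t\sigma_ta_t=\sum_t\kappa_t\sum_{s\ge t}\beta_sa_s .
\end{equation}
We define
\[
\psi(d):=\sum_t\kappa_t\min\{B_t,d\}\quad(d\ge0),\qquad
r(d):=\frac{1-\psi(d)}{1-d}\quad(0\le d<1),\qquad r(1):=\frac{\sigma_1}{\beta_1}.
\]
Thus $\psi(d)$ is the broker's weight of the final stretch of time that has weight $d$ for a trader. The number $r(d)$ is her cost of giving a trader one unit of surplus evenly before that stretch.

\begin{remark}\label{rem_psi}
By Eq.~\eqref{eq_abel}, $\psi(B_t)=B_t^{1/m}$. So, on $[0,1]$, the function $\psi$ is the piecewise linear interpolation of $d^{1/m}$ at the points $B_t$. This implies the following.
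\begin{enumerate}
\item $\psi$ is concave, $\psi(d)\le d^{1/m}$ for $d\ge0$, and $\psi(d)\ge(\g d)^{1/m}$ for $d\in[0,1]$.
\item $r$ is non-increasing and $0<r\le1$.
\item $d\,r(d)\le\sigma_1/\beta_1\le(1+\ln(1/\g))/m$. Indeed, for $d\in[B_{t+1},B_t)$ we have $r(d)\le\sigma_t/\beta_t$ and $d\le\beta_t/\beta_1$. The second inequality follows from $\sigma_1\le\ln(1/\g)/m$ and $\g\ln(1/\g)\le1-\g$.
\end{enumerate}
\end{remark}

\subsection{Problem statement}

The \emph{gains from trade} of a mechanism and the \emph{first-best} gains are
\[
\GFT:=\E\sum_t\beta_t\sum_iV_i(o_t),\qquad \FB:=\E\,W(\Vb),\quad\text{where}\quad W(\vb):=\max_{0\le o\le N}\sum_iv_i(o).
\]
Let $\SB$ be the supremum of $\GFT$ over admissible mechanisms. We assume $\FB>0$ and study the worst case, over all priors, of $\Loss:=1-\SB/\FB$.

All mechanisms that we construct are \emph{stationary}: one outcome is drawn after the reports and is repeated forever. Their gains are the same under any normalized discounting. The broker's profit in a stationary mechanism is $\GFT-\sum_i\E\,\Rent_i(V_i)$, where
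\[
\Rent_i(v):=\E\Big[\sum_t\sigma_t\big(v(o_t)-p_{i,t}\big)\,\Big|\,V_i=v\Big]
\]
is the surplus of trader $i$ measured with the \emph{broker's} weights.

\begin{remark}
If $m=1$, then averaging over rounds turns an admissible mechanism into a static one that is Bayesian incentive compatible, interim individually rational, and has no expected deficit. Hence $\Loss$ can be arbitrarily close to $1/2$ or larger in bilateral trade~\cite{LQRW26}.
\end{remark}

\subsection{Related work}

The static impossibility is due to Myerson and Satterthwaite~\cite{MS83}; see~\cite{MP90} for public projects. Deng et al.~\cite{DMSW22} obtained a constant fraction of the first best for all priors in bilateral trade. The tight constant $1/2$ and its extensions are in~\cite{LQRW26,BLWZ26,LQW26,BCWWX26}. In repeated trade with a common discount factor, efficiency can be restored if valuations change sufficiently over time~\cite{AM07,AS13,ST15,L22}. In contrast to these studies, we keep the valuations fixed. Another known way around the impossibility is to drop quasilinearity~\cite{GP}.

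Gains from a difference in patience were studied in repeated games~\cite{LP99}, in contracting with one agent~\cite{KLM20}, and in learning from a strategic buyer or follower~\cite{ARS13,HLNW22}. The closest studies are~\cite{VD18} and~\cite{Z26}, both on revenue from one buyer. From~\cite{VD18} we take the Bayesian setting with two discounts and the view of prices through the discounted quantity of purchased goods. Zuo~\cite{Z26} considers direct mechanisms in which the buyer may both misreport and drop out, as our traders may. To our knowledge, no prior-uniform efficiency guarantee that improves with the broker's patience was known.

Several of our tools are borrowed. The description of dual solutions by flows and virtual valuations follows Cai, Devanur, and Weinberg~\cite{CDW16}. The Lagrangian of the budget constraint is used as in~\cite{MS83,LQRW26}, and comparing it with the first best through random changes of type is in the spirit of the rank contractions of~\cite{BLWZ26}. The edge-by-edge passage from bilateral trade to matching markets follows~\cite{BRTW26,BLWZ26,LQW26}. The new ingredients are the concentration bound of Lemma~\ref{lem_bad}, the coupling of Proposition~\ref{prop_main}, the grid of Lemma~\ref{lem_grid}, and the lower bound.

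\section{Two-price mechanisms}\label{sec_two}

We begin with a simple class of mechanisms and a linear program that produces them.

\begin{definition}
A stationary mechanism is a \emph{two-price mechanism} with introductory period $T\in\mathbb N$ if $p_{i,t}$ depends only on the report of trader $i$, on the outcome, and on whether $t\le T$.
\end{definition}

In Sections~\ref{sec_two} and~\ref{sec_main}, we fix $T$ and write $\eps:=\g^T$ and $r:=r(\eps)=(1-\eps^{1/m})/(1-\eps)$. Let
\[
J(d,y,z):=\max\{0,\;\; y+d,\;\; y-\eps z+(1-\eps)d\}.
\]
The three terms will correspond to leaving at once, never leaving, and leaving after round $T$. The function $J$ is convex and positively homogeneous, hence subadditive.

The variables of the program are $x(\vb,o)\ge0$ with $\sum_ox(\vb,o)\le1$, and $y_i(v,o),z_i(v,o)\ge0$. Here $o\in\{1,\dots,N\}$, $\vb$ is a profile of types, and $v$ is a type of trader $i$. Put
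\begin{gather*}
q_i(v,o):=\E\,x(v,\Vb_{-i},o),\qquad \GFT(x):=\E\sum_ox(\Vb,o)\sum_iV_i(o),\\
\Rent(y,z):=\sum_i\E\sum_o\big(r\,y_i(V_i,o)+(1-r)\,z_i(V_i,o)\big).
\end{gather*}
The program maximizes $\GFT(x)$ subject to
\begin{align}
\sum_oy_i(u,o)&\ge\sum_oJ\big(q_i(v,o)(u(o)-v(o)),\,y_i(v,o),\,z_i(v,o)\big)\quad\text{for all $i$ and types $u,v$},\label{eq_ic}\\
\GFT(x)&\ge\Rent(y,z).\label{eq_bb}
\end{align}
For $u=v$, constraint~\eqref{eq_ic} holds automatically.

\begin{lemma}\label{lem_impl}
Every feasible $(x,y,z)$ yields an admissible two-price mechanism with gains $\GFT(x)$.
\end{lemma}

\begin{proof}
Draw the outcome from $x$, giving the remaining probability to the null outcome. Fix a trader and his report $v$, and drop the index $i$. Let $q(v,0)$ be the probability of the null outcome and $y(v,0)=z(v,0):=0$. Let $\bar y$ and $\bar z$ be the sums of $y(v,o)$ and $z(v,o)$ over the outcomes with $q(v,o)=0$. For an outcome with $q(v,o)>0$, put $\hat y:=y(v,o)/q(v,o)+\bar y$ and $\hat z:=z(v,o)/q(v,o)+\bar z$. Charge
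\[
v(o)-\frac{\hat y-\eps\hat z}{1-\eps}\quad\text{in rounds }t\le T,\qquad\qquad v(o)-\hat z\quad\text{in rounds }t>T.
\]
Given $o$, a truthful trader who stays has surplus $\hat y$. With the broker's weights, his surplus is $r(\hat y-\eps\hat z)+\eps^{1/m}\hat z=r\hat y+(1-r)\hat z$. So type $v$ expects $\sum_oy(v,o)$, and the broker's profit is $\GFT(x)-\Rent(y,z)\ge0$.

Let type $u$ report $v$. Given $o$, his per-round surplus is constant within each of the two periods. Hence one of the three leaving times named above is optimal, and he gets at most $J(u(o)-v(o),\hat y,\hat z)$. By homogeneity and subadditivity of $J$, the expectation of this quantity is at most the right-hand side of~\eqref{eq_ic}.
\end{proof}

\section{More patient broker: arbitrary valuations}\label{sec_main}

Until the last step of Proposition~\ref{prop_main}, each trader $i$ has finitely many types $v$, with probabilities $\mu_i(v)>0$. None of our bounds depends on the number of types.

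\subsection{Virtual valuations and Markov chains}

For $\lambda\ge0$, let $L(\lambda)$ be the maximum of $(1+\lambda)\GFT(x)-\lambda\Rent(y,z)$ subject to~\eqref{eq_ic}. By linear programming duality, the value of the program is $\min_{\lambda\ge0}L(\lambda)$. Since $L(\lambda)\le L(0)+\lambda\FB$, it suffices to bound $L(\lambda)$ from below for $\lambda>0$. We fix such a $\lambda$ and put $a:=1+1/\lambda$.

\begin{lemma}\label{lem_dual}
For each trader (whose index we omit) there are non-negative numbers $h(u,v)$, $f_o(u,v)$, and $g_o(u,v)$, defined for $u\ne v$, such that $f_o+g_o\le h$ and, for all $v$ and $o\ge1$,
\begin{equation}\label{eq_flow}
\sum_uh(v,u)-\sum_u(f_o+g_o)(u,v)\le r\mu(v),\qquad \eps\sum_ug_o(u,v)\le(1-r)\mu(v).
\end{equation}
Moreover, $L(\lambda)=(1+\lambda)\,\E\,w(\Vb)$, where $w(\vb):=\max\{0,\max_{o\ge1}\sum_i\varphi_i(v_i,o)\}$,
\[
\varphi(v,o):=v(o)-\frac1{a\mu(v)}\sum_uh_o(u,v)\big(u(o)-v(o)\big),\qquad\text{and}\qquad h_o:=f_o+(1-\eps)g_o .
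\]
\end{lemma}

\begin{proof}
Write~\eqref{eq_ic} as $3^N$ linear constraints, one for each way of choosing a term of $J$ for every outcome. Take optimal multipliers of these constraints in the program $\max\{a\,\GFT(x)-\Rent(y,z)\}$, whose value is $L(\lambda)/\lambda$. Let $h(u,v)$ be the sum of the multipliers of the pair $(u,v)$. Let $f_o(u,v)$ and $g_o(u,v)$ be the parts of this sum in which, respectively, the second and the third term is chosen for $o$.

The Lagrangian is bounded above, so the coefficients of $y(v,o)$ and $z(v,o)$ in it are non-positive. These are the two inequalities~\eqref{eq_flow}. The rest of the Lagrangian is $a\,\E\sum_ox(\Vb,o)\sum_i\varphi_i(V_i,o)$, and its maximum over $x$ is $a\,\E\,w(\Vb)$.
\end{proof}

We associate two kinds of continuous-time Markov chains with each trader. Their time is auxiliary and is unrelated to the rounds of trade.
\begin{itemize}
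\item For each $o\ge1$, the \emph{forward chain} $X$ jumps from $v$ to $u$ at rate $h_o(u,v)/\mu(v)$. Its law when started at $v$ is $\Prob^o_v$.
\item The \emph{backward chain} $Y$ starts from the distribution $\mu$ and jumps from $u$ to $v$ at rate $h(u,v)/\mu(u)$. It does not depend on $o$.
\end{itemize}
If $\mathcal L_o$ is the generator of the forward chain, then $\varphi(\cdot,o)$ is obtained by applying $I-\mathcal L_o/a$ to the function $v\mapsto v(o)$. Inverting this operator gives
\begin{equation}\label{eq_resolvent}
v(o)=\E^o_v\,\varphi(X_\tau,o),
\end{equation}
where $\tau$ is an independent exponential time of rate $a$. Note that $\E\,\e^\tau=a/(a-1)=1+\lambda$.

For a path $\omega$ of duration $t$ whose jumps $v\to u$ all satisfy $h(u,v)>0$, define
\[
\Lambda_o(\omega):=\exp\Big(\int_0^tD_o(\omega_s)\,ds\Big)\prod_{\text{jumps }v\to u}\frac{h_o(u,v)}{h(u,v)},\qquad
D_o(v):=\frac{\sum_uh(v,u)-\sum_uh_o(u,v)}{\mu(v)} .
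\]
Let $Y^{[t]}$ denote the reversed path $(Y_{t-s})_{0\le s\le t}$.

\begin{lemma}\label{lem_rev}
The weight $\Lambda_o$ is multiplicative under concatenation of paths, and $\Lambda_o(\omega)\le\e^t$ for every path of duration $t$. For every non-negative measurable function $F$ of such paths,
\[
\sum_v\mu(v)\,\E^o_v\,F\big((X_s)_{s\le t}\big)=\E\big[\Lambda_o(Y^{[t]})\,F(Y^{[t]})\big].
\]
\end{lemma}

\begin{proof}
Multiplicativity is clear. Adding the inequalities~\eqref{eq_flow} gives $D_o\le1$, and $h_o\le h$. Hence $\Lambda_o\le\e^t$. Now consider a path that visits $v_0,\dots,v_n$. With respect to its jump times, its densities under the forward chain started from $\mu$ and under $Y^{[t]}$ are
\[
\mu(v_0)\prod_{l<n}\frac{h_o(v_{l+1},v_l)}{\mu(v_l)}\;\e^{-\int\sum_uh_o(u,\omega_s)/\mu(\omega_s)\,ds}
\quad\text{and}\quad
\mu(v_n)\prod_{l<n}\frac{h(v_{l+1},v_l)}{\mu(v_{l+1})}\;\e^{-\int\sum_uh(\omega_s,u)/\mu(\omega_s)\,ds}.
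\]
The ratio of the first density to the second is $\Lambda_o(\omega)$.
\end{proof}

The bound $\e^t$ holds even for equal discounts. The broker's patience enters through the next lemma, which shows that the weight is almost always much smaller.

\begin{definition}
A path $\omega$ of duration $t$ is \emph{bad} if $\max_o\Lambda_o(\omega)>\e^{t/k}$.
\end{definition}

\begin{lemma}\label{lem_bad}
Assume that $\eta:=1/k-r\ge2\eps$. Then, for all $v$, $o$, and $t>0$,
\[
\Prob^o_v\big[(X_s)_{s\le t}\text{ is bad}\big]\le N\exp\big(-t\eta^2/(4\eps)\big).
\]
\end{lemma}

\begin{proof}
Let $\theta:=\eta/(2\eps)\ge1$. Under $\Prob_v^o$, the process $\Lambda_o((X_s)_{s\le t})^\theta\exp(-\int_0^tc(X_s)\,ds)$ is a martingale, where
\[
c(v):=\theta D_o(v)+\sum_u\frac{h_o(u,v)}{\mu(v)}\bigg(\Big(\frac{h_o(u,v)}{h(u,v)}\Big)^\theta-1\bigg).
\]
Fix $v$. For each $u$ with $A_u:=(f_o+g_o)(u,v)>0$, put $\xi_u:=\eps g_o(u,v)/A_u\in[0,\eps]$. Then $h_o(u,v)=A_u(1-\xi_u)$ and $h_o(u,v)/h(u,v)\le1-\xi_u$. By~\eqref{eq_flow}, we have $D_o(v)\le r+\sum_uA_u\xi_u/\mu(v)$ and $\sum_uA_u\xi_u\le\mu(v)$. Therefore
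\[
c(v)\le\theta r+\sum_u\frac{A_u}{\mu(v)}\Big((1-\xi_u)^{\theta+1}-1+(\theta+1)\xi_u\Big)
\le\theta r+\frac{\theta(\theta+1)}2\sum_u\frac{A_u\xi_u^2}{\mu(v)}\le\theta r+\theta^2\eps .
\]
Markov's inequality now gives $\Prob_v^o[\Lambda_o>\e^{t/k}]\le\exp(-t(\theta\eta-\theta^2\eps))=\exp(-t\eta^2/(4\eps))$.

It remains to treat the weights of the other outcomes. By Lemma~\ref{lem_rev}, the laws $\Prob_v^o$, $o=1,\dots,N$, have densities $\Lambda_o$ with respect to one common measure. So $\Prob_v^o\le\Prob_v^{o'}$ on the set of paths where $\Lambda_{o'}$ is the largest weight. Hence $\Prob_v^o[\text{bad}]\le\sum_{o'}\Prob_v^{o'}[\Lambda_{o'}>\e^{t/k}]$.
\end{proof}

\subsection{Coupling of the chains}

By Eq.~\eqref{eq_resolvent}, any coupling of the $k$ forward chains bounds $W$ by the expectation of $w$ at their endpoints. We want the endpoints to have density at most about $1+\lambda=\E\,\e^\tau$ with respect to the prior. If no path were bad, running all chains for the same time $\tau$ would achieve this. Bad paths are rare, but they cannot be discarded, because $w$ may be concentrated on their endpoints. We therefore shorten the paths of the other traders whenever one path ends with a bad segment. Seen backward from any endpoint, at most one trader then contributes a large weight.

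\begin{proposition}\label{prop_main}
Assume that $\eta=1/k-r\ge2\eps$, and let $\Delta\in(0,1]$ satisfy
\[
b:=N\exp\big(-\Delta\eta^2/(4\eps)\big)\le\Delta^2/(2k^2).
\]
Then, for all priors, some admissible two-price mechanism has $\GFT\ge(1-4k\Delta)\FB$.
\end{proposition}

\begin{proof}
Write $\tau=\tau_0+n\Delta$ with $\tau_0\in[0,\Delta)$ and an integer $n\ge0$. The two parts are independent, and $n$ has the probabilities $\pi_n:=(1-\e^{-a\Delta})\e^{-an\Delta}$. We have
\begin{equation}\label{eq_pi}
\sum_n\pi_n\e^{n\Delta}\le\E\,\e^\tau=1+\lambda,\qquad\qquad\sum_{n\ge s}\pi_n=\frac{\pi_s}{1-\e^{-a\Delta}}\le\frac{2\pi_s}\Delta .
\end{equation}
Fix $\tau_0$. We say that a path has \emph{length} $n$ if its duration is $\tau_0+n\Delta$. Its \emph{age} is the least $s\in\{1,\dots,n\}$ such that its final segment of duration $s\Delta$ is bad. The age is $\infty$ if there is no such $s$.

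\smallskip\noindent\textbf{Step 1: the coupling.}
Fix a profile $\vb$ with $W(\vb)>0$ and an outcome $o(\vb)$ that attains $W(\vb)$. Let $\Pi_i$ be the law of the forward path of trader $i$ for the outcome $o(\vb)$, started at $v_i$, with length drawn from $\pi$. By Lemma~\ref{lem_bad} and the Markov property, a path of a given length has age $s$ with probability at most $b^s$. So its age is finite with probability at most $2b$. Hence
\[
\Pi_i=\sum_{s\ge1}H_{is}+\sum_{n\ge0}\pi_nc_{in}G_{in},\qquad 1-2b\le c_{in}\le1 .
\]
Here $H_{is}$ is the restriction of $\Pi_i$ to paths of age $s$, and $G_{in}$ is the law conditional on length $n$ and age $\infty$. By~\eqref{eq_pi}, the total mass $\alpha_{is}$ of $H_{is}$ is at most $2b\pi_s/\Delta$. Put $\alpha_{i0}:=0$ and
\[
\rho_{in}:=\pi_nc_{in}-\sum_{j\ne i}\alpha_{jn}-(1-\Delta)\pi_n .
\]
Since $2b+2(k-1)b/\Delta\le2kb/\Delta\le\Delta/k$, we get
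\begin{equation}\label{eq_rho}
(1-1/k)\Delta\pi_n\le\rho_{in}\le\Delta\pi_n .
\end{equation}
The sum $\rho:=\sum_n\rho_{in}=\Delta-\sum_{j,s}\alpha_{js}$ does not depend on $i$. Define a measure on $k$-tuples of paths:
\begin{equation}\label{eq_coupling}
C_\vb:=\sum_i\sum_{s\ge1}H_{is}\otimes\bigotimes_{j\ne i}G_{js}
\;+\;(1-\Delta)\sum_n\pi_n\bigotimes_jG_{jn}
\;+\;\rho^{1-k}\bigotimes_j\Big(\sum_n\rho_{jn}G_{jn}\Big).
\end{equation}
By the definition of $\rho_{in}$, its $i$-th marginal is $\Pi_i$. So Eq.~\eqref{eq_resolvent} and the definition of $w$ give
\begin{equation}\label{eq_jensen}
W(\vb)=\sum_iv_i(o(\vb))\le\E_{\tau_0}\int w(\text{endpoints})\,dC_\vb .
\end{equation}

\smallskip\noindent\textbf{Step 2: the density of the endpoints.}
Let $Y_1,\dots,Y_k$ be independent backward chains of the traders. The profile $\Vb'$ of their initial states is distributed as $\Vb$. Let $\omega_{j,n}:=Y_j^{[\tau_0+n\Delta]}$, and let $Z_j$ be the least $s\ge1$ such that $Y_j^{[s\Delta]}$ is bad ($Z_j=\infty$ if there is none). The path $\omega_{j,n}$ ends at $V'_j$. Its age is $Z_j$ if $Z_j\le n$, and $\infty$ otherwise. Split off its final segment of duration $\min\{n,Z_j-1\}\Delta$, which is not bad, and apply the bound of Lemma~\ref{lem_rev} to the rest. For every $o$, this gives
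\begin{equation}\label{eq_weights}
\ln\Lambda_o(\omega_{j,n})\le
\begin{cases}
\Delta+n\Delta/k,&n<Z_j,\\
(n-Z_j+2)\Delta+Z_j\Delta/k,&n\ge Z_j .
\end{cases}
\end{equation}

Now apply the identity of Lemma~\ref{lem_rev} to all traders, separately for each starting profile $\vb$ and each vector of lengths $(n_1,\dots,n_k)$. We obtain
\[
\sum_{\vb:\,W(\vb)>0}\Prob[\Vb=\vb]\int w(\text{endpoints})\,dC_\vb=\E\big[w(\Vb')\,S\big].
\]
Here $S$ is a sum over vectors of lengths. In each term, $\vb$ is the profile of starting points of the paths $\omega_{j,n_j}$, and the term is zero if $W(\vb)=0$. Otherwise it equals $\prod_j\Lambda_{o(\vb)}(\omega_{j,n_j})$ times the density of $C_\vb$ at these paths with respect to independent forward paths of the same lengths. The conditioning in the laws $G_{jn}$ contributes a factor of at most $(1-2b)^{-k}$ to this density. Leaving this factor aside, we bound the three parts of~\eqref{eq_coupling}. Let $Z:=\min_jZ_j$.

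\emph{First part.} The summand $(i,s)$ requires $Z_i=s$ and $Z_j>s$ for all $j\ne i$. So at most one pair $(i,s)$ contributes, and for this pair $s=Z$. The lengths are $n_i=n\ge Z$ and $n_j=Z$ for $j\ne i$, with density $\pi_n$. By~\eqref{eq_weights}, the product of the weights is at most $\e^{(n+k+1)\Delta}$.

\emph{Second part.} All lengths equal some $n<Z$, with density at most $\pi_n$. The product of the weights is at most $\e^{(n+k)\Delta}$.

Each value of $n$ occurs in at most one of these two parts. By~\eqref{eq_pi}, together they contribute at most $\e^{(k+1)\Delta}(1+\lambda)$.

\emph{Third part.} Here $n_j<Z_j$ for all $j$. By~\eqref{eq_rho} and $(1-1/k)^{1-k}\le\e$, the density is at most $\e\Delta\prod_j\pi_{n_j}$. By Jensen's inequality, the contribution is at most
\[
\e\Delta\,\e^{k\Delta}\Big(\sum_n\pi_n\e^{n\Delta/k}\Big)^k\le\e\Delta\,\e^{k\Delta}(1+\lambda).
\]

Thus $S\le K(1+\lambda)$ on every realization, where $K:=(1-2b)^{-k}\e^{(k+1)\Delta}(1+\e\Delta)$.

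\smallskip\noindent\textbf{Step 3: conclusion.}
Since $w\ge0$, Eq.~\eqref{eq_jensen} and Lemma~\ref{lem_dual} give $\FB\le K(1+\lambda)\,\E\,w(\Vb)=K\,L(\lambda)$ for every $\lambda>0$. Also,
\[
1/K\ge1-2kb-(k+1)\Delta-\e\Delta\ge1-4k\Delta .
\]
So the value of the program is at least $(1-4k\Delta)\FB$. For general priors, a feasible solution with the same guarantee is obtained by a routine limiting argument, which we defer to Appendix~\ref{app_limit}. Lemma~\ref{lem_impl} completes the proof.
\end{proof}

\subsection{The efficiency guarantee}

It remains to choose the introductory period.

\begin{theorem}\label{th_main}
For all $k\ge2$, $N\ge1$, $\g\in(0,1)$, $m\ge1$, and all independent priors on $\R^N$ with finite means, some admissible two-price mechanism has
\[
\GFT\ge\Big(1-\frac{2800}\g\,k\,m^2\,(m+\ln N)\Big(1-\frac1k\Big)^m\Big)\FB .
\]
\end{theorem}

\begin{proof}
Let $\eps_0:=(1-1/k)^m$ and $\delta:=2800\g^{-1}km^2(m+\ln N)\eps_0$. If $\delta\ge1$, the null mechanism suffices. So let $\delta<1$. Then $m>k$, since otherwise $\eps_0\ge1/4$. Also $\e\eps_0/\g\le1/(8m)$.

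Take the largest $T$ with $\g^T\ge\e\eps_0$. Then $T\ge1$ and $\e\eps_0\le\eps<\e\eps_0/\g\le1/(8m)$. We have
\[
\eps^{1/m}\ge(1-1/k)(1+1/m)\ge1-1/k+1/(2m),\qquad r=1-\eps^{1/m}+\eps r\le1/k-1/(2m)+\eps .
\]
Hence $\eta\ge1/(4m)\ge2\eps$. Put $\Delta:=64m^2\eps\ln(2k^2N/\eps^2)$. Since $\eps\ge2^{-m}$ and $m>k$, the logarithm is at most $4(m+\ln N)$. Therefore $4k\Delta\le\delta<1$. Finally, $\Delta\ge\eps$, so $b\le\eps^2/(2k^2)\le\Delta^2/(2k^2)$. Proposition~\ref{prop_main} applies.
\end{proof}

\begin{remark}
Proposition~\ref{prop_main} uses the discounts only through two numbers: the traders' weight $\eps$ of the rounds after $T$, and the ratio $r$ of the broker's to the traders' weight of the first $T$ rounds. So it holds for arbitrary discount sequences with $\eps,r>0$, including those of finite games.
\end{remark}

\section{Lower bound on the loss}

We now consider all admissible mechanisms, stationary or not. The proof uses only deviations in which a trader imitates some type and leaves at a fixed round or never. Hence it also applies to indirect mechanisms and to mechanisms that hide information from the traders.

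\begin{theorem}\label{th_lower}
For all $k\ge2$, $\g\in(0,1)$, and $m\ge3$, there are priors with $N=1$ for which
\[
\Loss\ge\frac1{250}\Big(1-\frac1k\Big)^{2m}.
\]
For $k=2$, these priors form an instance of bilateral trade.
\end{theorem}

\begin{proof}
Let $\eps_0:=(1-1/k)^m$ and $s:=\eps_0/(16k)$. A project costs the broker $k-1$ in each round in which it runs. Each $V_i$ equals $1$ with probability $1-s$ and is uniform on $[0,1]$ otherwise. Subtracting $(k-1)/k$ from each valuation gives an equivalent instance without cost. For $k=2$, this is a buyer with value $V_1$ and a seller with cost $1-V_2$. Note that $\FB\le1$.

Fix an admissible mechanism. Let $Q_i(u)$ be the $\beta$-weighted probability of the project given $V_i=u$, and let $U_i(u)$ be the expected surplus of this type. As usual~\cite{M81}, $Q_i$ is non-decreasing and $U_i(1)-U_i(u)=\int_u^1Q_i$. Put $d_i(u):=Q_i(1)-Q_i(u)$.

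\smallskip\noindent\textbf{Step 1: the budget forces $d_i$ to be large.}
Given $V_i=1$, let $X_{it}$ and $P_{it}$ be the $\beta$-weighted sums, over the rounds from $t$ on, of the probability of the project and of the expected payment of trader $i$. Type $u$ may report $1$ and leave before round $t$. Hence
\[
U_i(1)-(1-u)Q_i(1)-(uX_{it}-P_{it})\le U_i(u),\qquad\text{that is,}\qquad P_{it}\le uX_{it}+\int_u^1d_i .
\]
Since $d_i$ is non-increasing, taking the infimum over $u$ gives $P_{it}\le\int_0^1\min\{X_{it},d_i(u)\}\,du$. The corresponding payment of any other type is at most $B_t$, because he could leave before round $t$.

Let $X_t$ be the unconditional analogue of $X_{it}$, and let $\nu:=1-X_1$. Then $(1-s)X_{it}\le X_t$ and $B_t-\nu\le X_t\le B_t$. So the broker's $\beta$-weighted profit from round $t$ on is at most
\[
\sum_i\int_0^1\min\{X_t,d_i(u)\}\,du-(k-1)X_t+ksB_t .
\]
For every $d\ge0$,
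\[
k\min\{X_t,d\}-(k-1)X_t\le k\min\{B_t,d+\nu\}-(k-1)B_t .
\]
Indeed, if $B_t\le d+\nu$, the left side is at most $X_t\le B_t$. Otherwise it is at most $kd-(k-1)(B_t-\nu)$. We substitute this inequality, multiply by $\kappa_t$, and sum over $t$. By Eq.~\eqref{eq_abel} and the budget constraint,
\[
0\le\sum_i\int_0^1\psi(d_i(u)+\nu)\,du-(k-1)+ks .
\]
Let $F:=d_i(u)+\nu$, and let $\langle\cdot\rangle$ denote the average over uniform $i$ and $u$. By Remark~\ref{rem_psi}, $\langle F^{1/m}\rangle\ge1-1/k-s$. The power mean and H\"older inequalities now give
\begin{equation}\label{eq_low}
\eps_0(1-2sm)\le(1-1/k-s)^m\le\langle F^{1/3}\rangle^3\le\langle uF\rangle\,\langle u^{-1/2}\rangle^2=4\langle uF\rangle .
\end{equation}

\smallskip\noindent\textbf{Step 2: large $d_i$ costs efficiency.}
Let $\ell:=\FB-\GFT$. Let $n_i(u)$ be the $\beta$-weighted probability of no project when $V_i=u$ and all other valuations equal $1$. At this profile the project yields $u$. Since $(1-s)^{k-1}\ge1/2$, we get $\ell\ge\frac12ks\,\langle u\,n_i(u)\rangle$. Moreover, $d_i(u)\le1-Q_i(u)\le ks+n_i(u)$. When all valuations equal $1$, the project yields $1$, so $\nu\le ks+\ell$. Therefore
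\[
4\langle uF\rangle\le4ks+2\ell+\frac{8\ell}{ks}\le\frac{\eps_0}4+\frac{160\,\ell}{\eps_0}.
\]
Finally, $2sm\le(m/k)\e^{-m/k}/8<0.05$. So Eq.~\eqref{eq_low} gives $\ell\ge0.7\,\eps_0^2/160\ge\eps_0^2/250$.
\end{proof}

Theorems~\ref{th_main} and~\ref{th_lower} determine, up to logarithmic factors, how patient the broker has to be.

\begin{corollary}
Let $\delta\in(0,1)$ and $m\ge3$. To guarantee $\Loss\le\delta$ for all priors, a patience ratio $m=O\big(k\ln\frac{k\ln(3N)}{\g\delta}\big)$ is sufficient, and $m\ge\frac{k-1}2\ln\frac1{250\delta}$ is necessary.
\end{corollary}

\section{Matching markets}

A \emph{matching market} consists of buyers with values, sellers with costs, and a bipartite graph of compatible pairs. The outcomes are the matchings of this graph. A matched trader gains his one-dimensional valuation $v$, where $v=-c$ for a seller with cost $c$. An unmatched trader gains nothing. Bilateral trade and double auctions are special cases. We show that the lower bound for $k=2$ is attained here, whatever the number of traders.

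\subsection{Rising tariffs and price grids}

The first lemma spreads Myerson's payment~\cite{M81} over time, charging the cheapest units of the discounted quantity first.

\begin{lemma}\label{lem_tariff}
Suppose that a matching is drawn once from the reports and is then repeated. Suppose that each trader's probability $Q(v)$ of being matched is non-decreasing in his report $v$ and satisfies $\int_{-\infty}^vQ<\infty$. Then there are payments that make the mechanism truthful and give
\begin{equation}\label{eq_rent}
\Rent(v)=\int_{-\infty}^v\sum_t\kappa_t\big(Q(u)-(1-B_t)Q(v)\big)^+du=\int_{-\infty}^vQ(u)\;r\Big(1-\frac{Q(u)}{Q(v)}\Big)du
\end{equation}
(zero if $Q(v)=0$). In particular, the rent is a convex and positively homogeneous function of $Q$.
\end{lemma}

\begin{proof}
Let $\chi(y):=\inf\{u:Q(u)\ge y\}$. An unmatched trader pays nothing. A matched trader who reported $v$ pays in round $t$ the average of $\chi$ over the interval $[(1-B_t)Q(v),(1-B_{t+1})Q(v)]$.

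If type $u$ reports $v$ and leaves before round $t\le\infty$, his expected surplus is $\int_0^{(1-B_t)Q(v)}(u-\chi(y))\,dy$. If the leaving time depends on what he observes, he gets an average of such integrals. The integrand is non-negative for $y\le Q(u)$ and non-positive for $y>Q(u)$. So reporting $u$ and staying is optimal.

The expected surplus of a truthful type $v$ from round $t$ on equals
\[
\int_{(1-B_t)Q(v)}^{Q(v)}(v-\chi(y))\,dy=\int_{-\infty}^v\big(Q(u)-(1-B_t)Q(v)\big)^+du .
\]
Eq.~\eqref{eq_abel} gives the first formula. The second follows from $\sum_t\kappa_t(B_t-d)^+=1-\psi(d)=(1-d)r(d)$.
\end{proof}

By Eq.~\eqref{eq_rent}, rents are cheap when $Q$ grows in steps that are not too small. A grid of prices creates such steps on both sides of the market. From here on,
\[
\delta:=\e^4\g^{-6}4^{-m},
\]
and we assume $\delta<1$.

\begin{lemma}\label{lem_delta}
If $d_1,d_2\in[0,1]$ and $d_1d_2\ge\delta$, then $r(d_1)+r(d_2)\le1$.
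\end{lemma}

\begin{proof}
Suppose that $r(d_1)+r(d_2)>1$. Since $r(d)=1-\psi(d)+d\,r(d)$, Remark~\ref{rem_psi} gives
\[
2(\g^2d_1d_2)^{1/(2m)}\le\psi(d_1)+\psi(d_2)<1+\frac{2(1+\ln(1/\g))}m .
\]
Raising this to the power $2m$ yields $d_1d_2<\delta$.
\end{proof}

\begin{lemma}\label{lem_grid}
Let a value $V$ and a cost $C$ be independent, with continuous distributions and finite means. Let $\underline v,\bar c\in[-\infty,\infty]$. There is a finite set of prices such that the rule
\[
\text{``trade if and only if $v>\underline v$, $c<\bar c$, and $c<g<v$ for some price $g$ in the set''}
\]
has the following two properties. Its gains are at least $(1-2\delta)\,\E[(V-C)^+;\,V>\underline v,\,C<\bar c]$. The sum of the two expected rents~\eqref{eq_rent} does not exceed its gains.
\end{lemma}

\begin{proof}
Let $X(p):=\Prob[V>\max\{p,\underline v\}]$ and $Y(p):=\Prob[C<\min\{p,\bar c\}]$. The benchmark equals $I:=\int X(p)Y(p)\,dp$. If $I=0$, take the empty set. Otherwise, let the first price $g_1$ satisfy $\int_{-\infty}^{g_1}XY=\delta I$. Then $X(g_1),Y(g_1)>0$. Given a price $g$ with $X(g)>0$, let the next price be the least $g'>g$ for which
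\[
d_1d_2=\delta,\qquad\text{where}\quad d_1:=1-\frac{Y(g)}{Y(g')},\quad d_2:=1-\frac{X(g')}{X(g)} .
\]
Stop if there is no such $g'$ or if $X(g)=0$. Each step multiplies $Y$ by at least $1/(1-\delta)$, so the set is finite.

We write the gains as the integral over $p$ of $\Prob[\text{trade},\,C<p<V]$. We also write the expected rents as integrals over $p$, taking $u=p$ in~\eqref{eq_rent} for the buyer and $u=-p$ for the seller.

\emph{Gains.} Between consecutive prices $g<g'$, the density of lost gains is
\[
(Y(p)-Y(g))(X(p)-X(g'))\le d_1d_2X(p)Y(p)=\delta X(p)Y(p).
\]
Above the last price the same bound holds: either $X=0$ there, or we let $g'\to\infty$ in the inequality $d_1d_2<\delta$. Below $g_1$, at most $\delta I$ is lost in total.

\emph{Rents.} Let $p\in(g,g')$. A buyer with value $p$ trades with probability $Y(g)$ or $0$. A buyer with value above $\max\{g',\underline v\}$ trades with probability at least $Y(g')$. Since $r$ is non-increasing and $r\le1$, the density of the buyer's rent is at most
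\[
(X(p)-X(g'))Y(g)+X(g')Y(g)\,r(d_1).
\]
Symmetrically, the density of the seller's rent is at most $(Y(p)-Y(g))X(g')+X(g')Y(g)\,r(d_2)$. By Lemma~\ref{lem_delta}, their sum is at most $X(p)Y(g)+X(g')Y(p)-X(g')Y(g)$, which is exactly the density of the gains. Below $g_1$, the buyer's rent has density zero, and the seller's has density at most $Y(p)X(g_1)$, again the density of the gains. The region above the last price is symmetric.
\end{proof}

\subsection{The exact rate}

\begin{theorem}\label{th_match}
In every matching market with independent priors of finite mean, $\Loss\le110\,\g^{-6}\,4^{-m}$. For continuous priors, this guarantee is achieved by a deterministic stationary mechanism. For every $m\ge3$, some market with one buyer and one seller has $\Loss\ge4^{-m}/250$.
\end{theorem}

\begin{proof}
The last claim is Theorem~\ref{th_lower} with $k=2$. The upper bound is trivial if $\delta\ge1$. Let the priors be continuous; atoms are treated in Appendix~\ref{app_atoms}. Let $M^*$ be the first-best matching, with ties broken by a fixed order on the matchings.

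Fix an edge $ij$ and the types of all other traders, which we call the \emph{context}. Let $v$ be the value of buyer $i$ and $c$ the cost of seller $j$. Divide the matchings into five classes: those that contain $ij$, those that cover $i$ and $j$ by other edges, those that cover only $i$, only $j$, and neither. The best matching within a class does not depend on $(v,c)$. The five best weights have the form
\[
v-c+w_0,\qquad v-c+w_1,\qquad v+w_2,\qquad -c+w_3,\qquad w_0,
\]
with $-\infty$ for an empty class. The constant $w_0$ appears twice because adding $ij$ is a bijection from the last class onto the first. The comparison of the first two classes does not depend on $(v,c)$. If the second class wins it, then $ij\notin M^*$, and we let the edge $ij$ not trade in this context. Otherwise, $ij\in M^*$ whenever
\[
v>\underline v:=w_3-w_0,\qquad c<\bar c:=w_0-w_2,\qquad v>c,
\]
and $ij\notin M^*$ whenever one of these inequalities is strictly reversed. In this case we let the edge trade according to Lemma~\ref{lem_grid}.

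The trading edges form a subset of $M^*$, so they form a matching. Summing over edges and averaging over contexts gives $\GFT\ge(1-2\delta)\FB$, and $2\e^4<110$.

The context of an edge does not include the types of its endpoints. So the function $Q$ of a trader is a sum, over his edges, of averages of the non-decreasing functions from Lemma~\ref{lem_grid}. It is integrable at $-\infty$ because he trades only at a positive gain and the means are finite. Apply Lemma~\ref{lem_tariff}. By convexity and homogeneity, the total expected rent is at most the sum over edges of the averaged bilateral rents. By Lemma~\ref{lem_grid}, this is at most $\GFT$. Hence the broker breaks even.
\end{proof}

\subsection{Uniform priors: case study}

Our constants are worst-case and are not optimized. For particular priors, moderate patience may give \emph{exact} efficiency. Let one value and one cost be uniform on $[0,1]$, and let trade occur whenever $v>c$. Under Lemma~\ref{lem_tariff}, the buyer's price rises toward $v$, and the seller's compensation falls toward $c$. The gains are $1/6$. By Eq.~\eqref{eq_rent}, each expected rent equals $(1-A)/3$, where
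\[
A:=\int_0^1\psi=\frac{(1-\g)(1+\g^{1/m})}{2(1-\g^{1+1/m})}.
\]
So this efficient mechanism is admissible if and only if $A\ge3/4$. As $\g\to1$, we have $A\to m/(m+1)$, so any $m>3$ suffices when trade is frequent enough. For example, the discount factors $0.9$ for the traders and $0.97$ for the broker give $A>0.77$.

\section{Conclusions}

We studied voluntary repeated trade with fixed private valuations and a broker who is more patient than the traders. For arbitrary valuations, two price levels make the efficiency loss exponentially small in the patience ratio, uniformly over all independent priors. No mechanism improves the exponent by more than a factor of two. For matching markets we found the exact rate $4^{-m}$, which replaces the static loss of one half.

The results rely on the broker's commitment, on known priors and discounts, and on a budget that is balanced in expected present value rather than in every round. We have not closed the factor of two between the exponents of Theorems~\ref{th_main} and~\ref{th_lower}, and we do not know whether the term $\ln N$ is necessary.

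\begin{thebibliography}{99}\small
\bibitem{ARS13} K.~Amin, A.~Rostamizadeh, and U.~Syed. Learning prices for repeated auctions with strategic buyers. In \emph{NIPS}, 2013.
\bibitem{AM07} S.~Athey and D.~A. Miller. Efficiency in repeated trade with hidden valuations. \emph{Theoretical Economics}, 2:299--354, 2007.
\bibitem{AS13} S.~Athey and I.~Segal. An efficient dynamic mechanism. \emph{Econometrica}, 81, 2013.
\bibitem{BRTW26} M.~Babaioff, A.~Rubinstein, X.~Tan, and K.~Wang. Approximating gains-from-trade in matching markets. 2026.
\bibitem{BB84} D.~P. Baron and D.~Besanko. Regulation and information in a continuing relationship. \emph{Information Economics and Policy}, 1, 1984.
\bibitem{BLWZ26} X.~Bei, B.~Li, W.~Wu, and S.~Zhou. Second-best gains from trade in matching markets. arXiv:2609.18724, 2026.
\bibitem{BCWWX26} D.~Bergemann, Y.~Cai, K.~Wang, J.~Wu, and R.~Xu. Second-best trade is half efficient in multidimensional markets. arXiv:2611.14489, 2026.
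\bibitem{CDW16} Y.~Cai, N.~R. Devanur, and S.~M. Weinberg. A duality based unified approach to Bayesian mechanism design. In \emph{STOC}, 2016.
\bibitem{DMSW22} Y.~Deng, J.~Mao, B.~Sivan, and K.~Wang. Approximately efficient bilateral trade. In \emph{STOC}, 2022.
\bibitem{GP} R.~Garratt and M.~Pycia. Efficient bilateral trade. Working paper.
\bibitem{HLNW22} N.~Haghtalab, T.~Lykouris, S.~Nietert, and A.~Wei. Learning in Stackelberg games with non-myopic agents. In \emph{EC}, 2022.
\bibitem{K67} J.~Koml\'os. A generalization of a problem of Steinhaus. \emph{Acta Math. Acad. Sci. Hungar.}, 18:217--229, 1967.
\bibitem{KLM20} I.~Krasikov, R.~Lamba, and T.~Mettral. Implications of unequal discounting in dynamic contracting. Working paper, 2020.
\bibitem{L22} R.~Lamba. Efficiency with(out) intermediation in repeated bilateral trade. arXiv:2202.04201, 2022.
\bibitem{LP99} E.~Lehrer and A.~Pauzner. Repeated games with differential time preferences. \emph{Econometrica}, 67, 1999.
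\bibitem{LQRW26} Z.~Liu, Y.~Qin, Z.~Ren, and Z.~Wang. Second-best bilateral trade is $1/2$ efficient. arXiv:2606.03849, 2026.
\bibitem{LQW26} Z.~Liu, Y.~Qin, and Z.~Wang. From bilateral trade to matching markets: sharp gains from trade. arXiv:2609.30702, 2026.
\bibitem{MP90} G.~J. Mailath and A.~Postlewaite. Asymmetric information bargaining problems with many agents. \emph{Review of Economic Studies}, 57:351--367, 1990.
\bibitem{M81} R.~B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6:58--73, 1981.
\bibitem{MS83} R.~B. Myerson and M.~A. Satterthwaite. Efficient mechanisms for bilateral trading. \emph{Journal of Economic Theory}, 29:265--281, 1983.
\bibitem{ST15} A.~Skrzypacz and J.~Toikka. Mechanisms for repeated trade. \emph{American Economic Journal: Microeconomics}, 7(4):252--293, 2015.
\bibitem{VD18} A.~Vanunts and A.~Drutsa. Optimal pricing in repeated posted-price auctions. arXiv:1805.02574, 2018.
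\bibitem{Z26} S.~Zuo. The power of menus in dynamic pricing: optimal regret and equivalence results. arXiv:2604.24093, 2026.
\end{thebibliography}

\appendix
\section{Missing proofs}

\subsection{General priors in Proposition~\ref{prop_main}}\label{app_limit}

We use Koml\'os' theorem~\cite{K67}: a sequence bounded in $L^1$ has a subsequence such that the Ces\`aro means of each of its further subsequences converge almost everywhere to one integrable function.

Choose measurable maps $s_n:\R^N\to\R^N$ with finite range such that $s_n(v)\to v$ and $\|s_n(v)\|_\infty\le\|v\|_\infty$ for all $v$. Then $s_n(V_i)\to V_i$ in $L^1$, so the first-best gains of the rounded priors converge to $\FB$. Take optimal solutions of the program for the rounded priors and compose them with $s_n$. This gives functions $x^n,y^n,z^n$ of the original types, all defined on a set of full probability.

The function $J$ is $1$-Lipschitz in its first argument. So these functions satisfy~\eqref{eq_ic} up to the error $\|s_n(u)-u\|_\infty+\|s_n(v)-v\|_\infty$, and they satisfy~\eqref{eq_bb} up to $o(1)$. Also $\GFT(x^n)\ge(1-4k\Delta)\FB-o(1)$. Since $0<r<1$, the budget constraint bounds $y^n$ and $z^n$ in $L^1$.

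Apply Koml\'os' theorem successively to the finitely many coordinates. Along a subsequence, the Ces\`aro means converge almost everywhere to some $(x,y,z)$. By Fubini's theorem and dominated convergence, the corresponding means of $q_i^n(v,o)$ converge to $q_i(v,o)$ for almost all $v$. Since $J$ is convex and continuous, the limit satisfies~\eqref{eq_ic} for all $u,v$ in a set of full probability. Dominated convergence gives $\GFT(x)\ge(1-4k\Delta)\FB$, and Fatou's lemma gives~\eqref{eq_bb}.\qed

\subsection{Priors with atoms in Theorem~\ref{th_match}}\label{app_atoms}

Let the mechanism subtract from each report an independent noise $\xi$, uniform on $[0,\zeta]$. It then applies the allocation rule built for the perturbed priors, which are continuous. A trader's probability of being matched becomes $\E\,Q(v-\xi)$, which is non-decreasing in $v$. By convexity of~\eqref{eq_rent} and its invariance under shifts, his expected rent is at most that in the perturbed market. The true gains are at least the perturbed gains. So the mechanism is admissible. As $\zeta\to0$, the perturbed first-best gains tend to $\FB$. Hence $\SB\ge(1-2\delta)\FB$.\qed

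\end{document}
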